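# Limits of average predictive control with delayed feedback: the parity of the period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dmitrishin, Iacob and Stokolos proposed to join average predictive control having $N$ terms with semilinear feedback having $n$ delays. We determine how far this scheme can go when $N\ge2$ and its coefficients are arbitrary real constants. Let $L^*$ be the supremum of those $L$ for which one control makes every $T$-cycle with real multipliers in $[-L,L]\setminus\{1\}$ locally exponentially stable. Up to factors depending only on $T$, it equals $N\rho_T^{\,n}$ for odd $T\ge3$, with an explicit $\rho_T>1$, and $N\min(N,n)$ for even $T\ge4$. It is infinite for $T=1$ and equals $\csc^2\frac{\pi}{4N-2}$ for $T=2$. For every even $T$ we find the exact barrier that no amount of memory can pass. We also construct a scheme of a different form, whose size does not depend on $L$, that works for all $T$ and $L$.

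## 1. Introduction

A chaotic system usually has many unstable cycles, and neither their positions nor their multipliers are known beforehand. A useful control must therefore work for a whole set of possible multipliers. The size of this set is a natural measure of the strength of a control scheme.

Two families of schemes dispense with the Jacobi matrix. The first uses past states [12]. For nonlinear feedback with $n$ delays and $T=1,2$, the optimal interval $(-L,1)$ has length of order $n^2$ [7]. Semilinear feedback [9, 8] reaches every $L$ for these two periods. For $T\ge3$ it reaches $L=(T/(T-2))^T$ with one delay, and the two-delay control of [4] gains a factor of about three. Delayed feedback is subject to the odd number limitation [16]: one such control cannot treat multipliers on both sides of $1$.

The second family uses predicted states [17, 11]. Dmitrishin, Iacob and Stokolos [6] average $N$ iterates of the map. For $T=1$, apart from finitely many exceptional multipliers, they cover $[-L,L]$ when $N$ is odd and $L<\csc\frac\pi{2N}$, and they cover $[-L,1]$ when $L<\cot^2\frac\pi{4N}$. A later application to long cycles [1] uses separate controls for positive and negative multipliers. The paper [6] ends by proposing a combination of the two families, its system (20), in the hope of reducing the weaknesses of each. We know of no earlier bounds for this combination.

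The purpose of this paper is to find its limits for real multipliers. The results for $N\ge2$ are listed below. The sign $\asymp$ hides factors depending only on $T$.

| Period | Supremum of $L$ for the set $[-L,L]\setminus\{1\}$ |
|---|---|
| $T=1$ | $\infty$ |
| $T=2$ | $\csc^2\frac{\pi}{4N-2}$, for every $n$ |
| odd $T\ge3$ | $\asymp N\rho_T^{\,n}$ |
| even $T\ge4$ | $\asymp N\min(N,n)$ |

Prediction alone gives $L\asymp N$. So for odd periods the combination gives at least an exponential improvement, while for even periods it gives at most a quadratic one. The difference disappears for the set $[-L,1)$ when $T\ge3$. It can also be removed by placing the predictor elsewhere in the scheme.

We first split the problem into a delayed part and a predictive part. We then treat the cases in turn, and finish with the logistic and Hénon mappings.

## 2. Problem statement

Let $f\in C^1(\mathbb R^m,\mathbb R^m)$, and let $\{\eta_k\}$ be a $T$-cycle of $x_{k+1}=f(x_k)$, indexed periodically. Write $f^{(j)}$ for the $j$-th iterate and put $J_k=(f^{(T)})'(\eta_k)$. The multipliers $\mu_1,\dots,\mu_m$ are the eigenvalues of $J=J_1$. A superscript $T$ without parentheses is always an exponent, and $\mathbb D$ is the open unit disc.

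The combined scheme of [6] is
$$
x_{k+1}=(1-\gamma)\,F\Big(\sum_{j=1}^n a_jx_{k-jT+T}\Big)+\gamma\sum_{j=1}^n b_jx_{k-jT+1},
\qquad F=\sum_{j=1}^N\theta_jf^{((j-1)T+1)}. \tag{1}
$$
The coefficients are real constants with $\sum a_j=\sum b_j=\sum\theta_j=1$. We impose no sign conditions. Delay sums of different lengths are included by adding zero coefficients.

A control *serves* a set $M\subset\mathbb R$ if, for every $f$, every $T$-cycle with all multipliers in $M$ is a locally exponentially stable solution of the controlled system. Put $M_L=[-L,L]\setminus\{1\}$ and
$$
L^*(T,N,n)=\sup\{L:\ \text{some control (1) serves }M_L\}.
$$
Define $L^-(T,N,n)$ in the same way for the set $[-L,1)$. The uncontrolled system shows that $L^*,L^-\ge1$. Throughout, $N\ge2$, $n\ge1$ and $d=N-1$.

## 3. Splitting the controlled system

Set
$$
r(\mu)=\sum_{j=1}^N\theta_j\mu^{j-1},\qquad P(\mu)=\mu\, r(\mu)^T,
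$$
$$
A(z)=1-\gamma\sum_{j=1}^nb_jz^j,\qquad B(z)=(1-\gamma)\sum_{j=1}^na_jz^{j-1},\qquad \chi_w(z)=A(z)^T-wzB(z)^T .
$$
By [6, Lemma 3.1], the Jacobi matrix of the cycle for the map $F$ is $P(J)$.

Following [8, §3.2], we seek solutions of the linearization of (1) with $u_{k+T}=u_k/z$. They satisfy $A(z)u_{k+1}=B(z)F'(\eta_k)u_k$. Up to a sign and a power of $z$, the determinant of this cyclic system is
$$
\det\big(A(z)^TI-zB(z)^TP(J)\big)=\prod_j\chi_{P(\mu_j)}(z).
$$
Every real number is the multiplier of a $T$-cycle of some scalar map. Hence a control serves $M$ exactly when $\chi_{P(\mu)}$ has no zeros in $\overline{\mathbb D}$ for every $\mu\in M$.

Since $\chi_w(0)=1$, this condition forces
$$
\chi_{P(\mu)}(1)=(1-\gamma)^T(1-P(\mu))>0 . \tag{2}
$$
In particular, $\mu=1$ can never be served. If $0\in M$, then (2) gives $(1-\gamma)^T>0$, and so $P<1$ on $M$. Together with $P(1)=1$ and the intermediate value theorem, this proves the following lemma.

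**Lemma 3.1.** *Let $M=M_L$ with $L>1$, or $M=[-L,1)$ with $L>0$. Put $W=-\min_{\overline M}P$. A control (1) serves $M$ if and only if*

*(i) $P<1$ on $M$;*

*(ii) $\chi_w$ has no zeros in $\overline{\mathbb D}$ for any $w\in[-W,1)$.*

We call $r$ *admissible* if (i) holds, and we call $W$ its *undershoot*. Condition (ii) involves $r$ only through $W$. Let $W_n$ be the supremum of those $W$ for which (ii) can be satisfied with $n$ delays.

### 3.1. The delayed part

For $T\ge3$ put
$$
\varphi=\frac\pi T,\qquad Q=\frac{1+\sin\varphi}{1-\sin\varphi},\qquad \rho_T=Q^{T/(T+1)},\qquad \Sigma=\{\zeta\ne0:|\arg \zeta|<\varphi\}.
$$
Since $\log Q=2\int_0^\varphi\sec t\,dt$, we have $Q^T\ge e^{2\pi}$.

**Lemma 3.2.** *If a rational function $R$ of degree at most $n$ maps a closed disc $\Delta$ into $\Sigma$, then $\max_\Delta|R|\le Q^n\min_\Delta|R|$.*

*Proof.* We may assume that $R$ has degree $\nu\ge1$. The two extrema of $|R|$ are attained at distinct boundary points. After a Möbius change of variable, $\Delta$ is the right half-plane and these points are $0$ and $\infty$. Then
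$$
R(s)=c\prod_{j=1}^\nu\frac{s+\alpha_j}{s+\beta_j},\qquad \operatorname{Re}\alpha_j>0,\quad \operatorname{Re}\beta_j>0 .
$$
Put $U=c\prod(s+\alpha_j)(s-\bar\beta_j)$ and $V=\bar c\prod(s+\beta_j)(s-\bar\alpha_j)$. On $i\mathbb R\cup\{\infty\}$ the quotient $U/V$ equals $R/\bar R$. It therefore lies on the arc $\Gamma=\{e^{it}:|t|\le2\varphi\}$.

Let $\zeta\in\Omega=\overline{\mathbb C}\setminus\Gamma$. The polynomial $U-\zeta V$, read as $V$ when $\zeta=\infty$, has degree $2\nu$ and no zeros on $i\mathbb R$. As $\Omega$ is connected, it has exactly $\nu$ zeros $s_j(\zeta)$ in the right half-plane. By the argument principle,
$$
\Psi(\zeta)=\exp\Big(\frac1\nu\sum_{j=1}^\nu\operatorname{Log}s_j(\zeta)\Big)
$$
is holomorphic in $\Omega$. Its values lie in the right half-plane, and
$$
|\Psi(\infty)/\Psi(0)|^\nu=\prod|\alpha_j/\beta_j|=|R(0)/R(\infty)|.
$$
The hyperbolic metric $|ds|/\operatorname{Re}s$ dominates $|ds|/|s|$. By the Schwarz–Pick lemma, $\big|\log|\Psi(\infty)/\Psi(0)|\big|$ is at most the hyperbolic distance from $0$ to $\infty$ in $\Omega$.

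The relation $i\frac{1-\zeta}{1+\zeta}=\frac{\tan\varphi}2(u+u^{-1})$ identifies $\Omega$ conformally with $\{|u|<1\}$. It sends $0,\infty$ to $\mp i\tan\frac\varphi2$. The distance is thus $2\log\frac{1+\tan(\varphi/2)}{1-\tan(\varphi/2)}=\log Q$. ∎

The construction in the next proof adapts a classical device, the cascade of first-order sections with bounded phase [2, 10]. The use of omitted values to bound a stability margin comes from [15] and, for delayed feedback, from [5]. The cases $T=1,2$ are in [8, 9].

**Lemma 3.3.** *For $T=1,2$ we have $W_n=\infty$. For $T\ge3$,*
$$
Q^{T(n-1)}\le W_n\le4\cdot3^T\,Q^{Tn}.
$$

*Proof.* For $T=1,2$ take $A=1-\gamma z$ and $B=1-\gamma$ with $0<\gamma<1$. The Schur criterion shows that $\chi_w$ has no zeros in $\overline{\mathbb D}$ when $-\big(\frac{1+\gamma}{1-\gamma}\big)^T<w<1$. Now let $\gamma\to1$.

*Lower bound for $T\ge3$.* For $n=1$ take $A=B=1$. Let $n\ge2$ and $W<Q^{T(n-1)}$, and choose $q\in(1,Q)$ with $q^{T(n-1)}>W$.

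The function $\sigma(t)=(1+t)/(1+t/q)$ maps $\{\operatorname{Re}t\ge0\}$ into the closed disc with diameter $[1,q]$. On that half-plane,
$$
|\sigma|\ge1,\qquad |\arg\sigma|\le\varphi':=\arcsin\frac{q-1}{q+1}<\varphi .
$$
Also $\sigma=1+O(\varepsilon)$ for $|t|\le\varepsilon$, and $\sigma=q+O(\varepsilon)$ for $|t|\ge1/\varepsilon$. With $s=1-z$ put
$$
A=\kappa\prod_{j=1}^n\Big(1+\frac s{\varepsilon^{2j}}\Big),\qquad B=\kappa\prod_{j=2}^n\Big(1+\frac s{q\varepsilon^{2j}}\Big),
$$
where $\kappa\in(0,1)$ is fixed by $A|_{z=0}=1$. These polynomials come from a control with $\gamma=1-\kappa$.

For $0<|z|\le1$ we have $\operatorname{Re}s\ge0$, and $\chi_w(z)=0$ means that
$$
w=\frac1z\Big(1+\frac s{\varepsilon^2}\Big)^T\prod_{j=2}^n\sigma(s/\varepsilon^{2j})^T .
$$
Hence $|w|\ge1$. Let $\varepsilon$ be small. If $|s|\ge\varepsilon^3$, then $|w|\ge(q-O(\varepsilon))^{T(n-1)}>W$. If $|s|\le\varepsilon^3$, then $z$ and $1+s/\varepsilon^2$ are $1+O(\varepsilon)$, and at most one $j$ satisfies $\varepsilon<|s|/\varepsilon^{2j}<1/\varepsilon$. So $|\arg w|\le T\varphi'+O(\varepsilon)<\pi$. In both cases $w\notin[-W,1)$.

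*Upper bound for $T\ge3$.* Suppose that (ii) holds with $W>1$. Taking $w=0$ shows that $A$ has no zeros in $\overline{\mathbb D}$. Put $R=B/A$ and $\Phi=zR^T$. Then $\Phi(0)=0$, $R(1)=1$, and $\Phi$ omits $(-\infty,-1/W]$ on $\overline{\mathbb D}$. Subordination to the Koebe function gives
$$
|\Phi(z)|\le\frac{4|z|}{W(1-|z|)^2},\qquad |R(z)|\le v\,(1-|z|)^{-2/T},\qquad v:=(4/W)^{1/T}. \tag{3}
$$

Let $\Delta_t$ be the closed disc with diameter $[1-t,1]$. Take the largest $t\in(0,\frac12]$ such that $|\Phi|\ge1/W$ on $\Delta_t$. Some $z_0\in\Delta_t$ has $|\Phi(z_0)|\le8/W$. This follows from maximality if $t<\frac12$, and from (3) at $z_0=\frac12$ otherwise. On $\Delta_t$ the function $\Phi$ omits $(-\infty,0]$. Hence $z^{1/T}R$ is its principal $T$-th root and takes values in $\Sigma$.

We now replace $z^{1/T}$ by its tangent at $1$. On $\Delta_{1/2}$ we have $|z|\ge\frac12$ and $|1-z|^2\le1-|z|$. Taylor's formula and (3) give
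$$
\Big|\frac{z+T-1}T\,R-z^{1/T}R\Big|\le\frac2T|1-z|^2|R|\le\frac{2v}T\le v\sin\varphi .
$$
The sector $\Sigma$ is an open convex cone, and its closure contains the disc of radius $v\sin\varphi$ about $v$. Therefore
$$
\widetilde R=v+\frac{z+T-1}T\,R
$$
maps $\Delta_t$ into $\Sigma$. Its degree is at most $n$, because $\deg B<n$. Finally, $\widetilde R(1)>1$ and $|\widetilde R(z_0)|\le(1+\frac2T+2^{1/T})v<3v$. Lemma 3.2 yields $1\le3vQ^n$, which is the required bound. ∎

### 3.2. The predictive part

We use two classical inequalities [3].

* **Bernstein.** A trigonometric polynomial of degree at most $d$, bounded by $H$ on $\mathbb R$, has derivative bounded by $dH$ on $\mathbb R$. Its modulus at a complex point $t$ is at most $He^{d|\operatorname{Im}t|}$.
* **Markov.** An algebraic polynomial of degree at most $d$, bounded by $H$ on an interval of length $\ell$, has derivative bounded by $2d^2H/\ell$ there.

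For odd $p$, define the polynomial $E_p$ of degree $(p-1)/2$ by $E_p(\sin^2t)=\frac{\sin pt}{p\sin t}$. Then $E_p(0)=1$ and
$$
|E_p(y)|\le\min\Big(1,\frac1{p\sqrt y}\Big)\ \ (0<y\le1),\qquad
E_p(y)\ge\frac12\ \ (0\le y\le p^{-2}),\qquad
|E_p(-u^2)|\le e^{pu}\ \ (u\ge0). \tag{4}
$$
The last bound follows from $E_p(-\sinh^2t)=\frac{\sinh pt}{p\sinh t}\le e^{pt}$.

**Lemma 3.4.** *Let $L>1$. There is $r$ with $r(1)=1$ and $\deg r\le d$ such that $0\le P<1$ on $M_L\cap[0,T+1]$, while on the rest of $M_L$*
$$
|P|\le\big(10(L+1)/N\big)^{T+1}.
$$
*If $T$ is odd, this $r$ is admissible.*

*Proof.* Let $p$ be the largest odd number not exceeding $N/2$, so that $p\ge N/5$. Put
$$
r(\mu)=\frac{T+1-\mu}T\,E^2,\qquad E=E_p\Big(\frac{(\mu-1)^2}{(L+1)^2}\Big).
$$
The degree of $r$ is $2p-1\le d$. On $[0,T+1]$ the inequality of arithmetic and geometric means gives $\mu\big(\frac{T+1-\mu}T\big)^T\le1$, with equality only at $\mu=1$.

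Outside $[0,T+1]$, both $|\mu|$ and $|T+1-\mu|/T$ are at most $2|\mu-1|$. By (4),
$$
E^{2T}\le|E|^{T+1}\le\Big(\frac{L+1}{p|\mu-1|}\Big)^{T+1}.
$$
This gives the bound for $|P|$. For odd $T$ we also have $P\le0$ outside $[0,T+1]$. ∎

If $r$ is admissible for $M_L$, then $P$ has a local maximum at $1$. Consequently
$$
r'(1)=-1/T. \tag{5}
$$

**Lemma 3.5.** *Let $L\ge2$, let $r$ be admissible for $M_L$, and let $|P|\le W$ on $[-L,L]$. Then $H=\max_{[-L,L]}|r|$ satisfies*
$$
\frac L{2Td}\le H\le2\Big(\frac{3dW}L\Big)^{1/T}.
$$
*In particular, $L\le4Td\,W^{1/(T+1)}$.*

*Proof.* Apply Bernstein's inequality to $r(L\sin t)$. With (5) it gives $1/T\le dH/\sqrt{L^2-1}\le2dH/L$.

It also shows that $|r(L\sin t)|\ge H/2$ on some interval of length $1/d$. This interval contains a point with $|\sin t|\ge\sin\frac1{2d}\ge\frac1{3d}$. Hence
$$
W\ge\frac L{3d}\Big(\frac H2\Big)^T\ge\Big(\frac L{4Td}\Big)^{T+1}.\qquad\blacksquare
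$$

For prediction alone we have $A=B=1$, and stability means $|P|<1$. By Lemmas 3.4 and 3.5, the supremum of $L$ then lies between $\max(1,N/10-1)\ge N/20$ and $4TN$. In particular, for every $T$,
$$
L^*(T,N,n)\ge N/20. \tag{6}
$$

## 4. Main result

### 4.1. Case $M=[-L,L]\setminus\{1\}$, $T$ odd

**Theorem 4.1.** *We have $L^*(1,N,n)=\infty$. For odd $T\ge3$,*
$$
\frac1{20}\,N\rho_T^{\,n-1}\le L^*(T,N,n)\le16\,T\,N\rho_T^{\,n}.
$$

*Proof.* By Lemmas 3.1 and 3.4, the set $M_L$ can be served whenever $L>1$ and $(10(L+1)/N)^{T+1}<W_n$. For $T=1$ this holds for all $L$. For $T\ge3$, Lemma 3.3 gives
$$
L^*\ge\max\big(1,\ N\rho_T^{\,n-1}/10-1\big)\ge N\rho_T^{\,n-1}/20 .
$$

Conversely, suppose that a control serves $M_L$ with $L\ge2$. Lemmas 3.1 and 3.3 give $|P|\le4\cdot3^TQ^{Tn}\le(4\rho_T^{\,n})^{T+1}$ on $[-L,L]$. Now apply Lemma 3.5. ∎

For instance, $\rho_3\approx7.21$ and $\rho_5\approx3.08$. Two predictive terms and $O(\log L)$ delays suffice for any fixed odd period.

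### 4.2. Case $M=[-L,L]\setminus\{1\}$, $T$ even, unlimited memory

For odd $T$, the predictor can turn large positive multipliers into negative ones, which the delayed part then handles. For even $T$ this is impossible, since $P(\mu)\ge0$ for $\mu\ge0$.

The resulting barrier is given by a weighted Chebyshev polynomial of the kind studied in [13]. Let $S$ be the monic polynomial of degree $d$ that minimizes $K=\max_{[0,1]}x^{1/T}|S(x)|$. By the alternation theorem, $x^{1/T}S(x)$ takes the values $\pm K$ alternately at points $0<\xi_0<\dots<\xi_d\le1$.

**Theorem 4.2.** *For even $T$,*
$$
\sup_n L^*(T,N,n)=\frac1{\xi_0}\le1+2T(N-1)^2 .
$$
*For $T=2$ and every $n\ge1$ we have $L^*(2,N,n)=\csc^2\frac\pi{4N-2}$.*

*Proof.* All $d$ zeros of $S$ lie in $(\xi_0,1)$. So $x^{1/T}|S|$ is strictly log-concave between $0$ and the first zero, and it is less than $K$ on $[0,\xi_0)$.

Suppose that $r$ is admissible for $M_L$ and that $y=1/L<\xi_0$. Put $\tilde r(x)=L^{1/T}r(Lx)$. Since $T$ is even, $x^{1/T}|\tilde r(x)|\le1$ on $[0,1]$, with equality at $y$. In particular, $|\tilde r(\xi_j)|\le|S(\xi_j)|/K$. The values at $y$ of the Lagrange basis polynomials for the nodes $\xi_j$ alternate in sign, and so do the numbers $S(\xi_j)$. Interpolation therefore gives $|\tilde r(y)|\le|S(y)|/K<y^{-1/T}$, a contradiction. Thus $L^*\le1/\xi_0$.

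For the converse, let $\psi(x)=x^{1/T}|S(x-\varepsilon)|$ with $0<\varepsilon<1-\xi_0$. For $\xi_0+\varepsilon<x\le1$,
$$
\psi(x)\le K\Big(\frac x{x-\varepsilon}\Big)^{1/T}<\psi(\xi_0+\varepsilon).
$$
On $(0,\xi_0+\varepsilon]$ the function $\psi$ is strictly log-concave. Hence it has a unique maximum point $x_0$ in $[0,1]$, and $0<x_0\le\xi_0+\varepsilon$. The polynomial
$$
r(\mu)=S(x_0\mu-\varepsilon)/S(x_0-\varepsilon)
$$
is admissible with $L=1/x_0$. By Lemma 3.3, its undershoot is less than $W_n$ for large $n$, and for all $n$ if $T=2$. Now let $\varepsilon\to0$.

An admissible $r$ satisfies $|r|\le1$ on $[1,L]$. By (5) and Markov's inequality, $1/T\le2d^2/(L-1)$. This gives the explicit bound.

Finally, let $T=2$ and $x=\sin^2t$. The function $\sqrt x\,E_{2N-1}(x)=\frac{\sin(2N-1)t}{2N-1}$ alternates at $N$ points of $(0,1]$. So $S$ is a multiple of $E_{2N-1}$, and $\xi_0=\sin^2\frac\pi{4N-2}$. ∎

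### 4.3. Case $M=[-L,L]\setminus\{1\}$, $T$ even, given memory

Even below this barrier, memory brings only a linear gain.

**Theorem 4.3.** *For even $T\ge4$,*
$$
\frac{N\min(N,n)}{256\,T}\le L^*(T,N,n)\le800\,T\,N\min(N,n).
$$

*Proof. Upper bound.* For $n\ge N$ use Theorem 4.2. Let $n\le d$, and suppose that a control serves $M_L$. We may assume that $L\ge3d$. Since $Q<6$, Lemmas 3.1, 3.3 and 3.5 give
$$
H\le2\cdot4^{1/T}\cdot3\,Q^n\le e^{4n}.
$$
Put $\ell=nL/(6d)$. In the complex disc $|\mu-1|\le\ell$ we have $|\mu|\le L/2$, and hence $|\operatorname{Im}\arcsin(\mu/L)|\le2\ell/L$. By Bernstein's inequality, $|r|\le e^{5n}$ in this disc.

Thus $r(1+\ell\zeta^2)$ is bounded by $e^{5n}$ on $\overline{\mathbb D}$ and by $1$ on $[-1,1]$. In the upper or lower half-disc, the harmonic measure of the semicircle at $\zeta$ is at most $\frac4\pi\arctan|\zeta|$. The two-constants theorem gives
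$$
\log|r(1+\ell\zeta^2)|\le7n|\zeta| .
$$
So $|r|\le e$ on the circle $|\mu-1|=\ell/(49n^2)$. Cauchy's estimate and (5) give $1/T\le49en^2/\ell$. Therefore $L\le294e\,Tnd<800\,Tnd$.

*Lower bound.* If $N=2$ or $n<T$, use (6). Otherwise let $p$ be the largest odd number not exceeding $N-2$, so that $p\ge N/4$. Put
$$
\tau=\min(p,n/T)\ge1,\qquad \alpha=\frac\tau p,\qquad \beta=\frac1{p\tau},\qquad Z(x)=E_p\Big(\frac{x(x+\alpha)}2\Big).
$$
Then $\beta\le\alpha\le1$ and $\alpha\beta=p^{-2}$. By (4), $Z(\beta)\ge\frac12$, and $Z(x)^2\le2\beta/x$ on $(0,1]$.

Let $xZ(x)^T$ attain its maximum $K_0$ over $[0,1]$ at $x_0$. Then
$$
2^{-T}\beta\le K_0\le x_0(2\beta/x_0)^{T/2}.
$$
It follows that $x_0\le2^{3T/(T-2)}\beta\le64\beta$. Hence
$$
L:=\frac1{x_0}\ge\frac{p\tau}{64}\ge\frac{N\min(N,n)}{256\,T}.
$$
It remains to show that $L^*\ge L$, and we may assume that $L>1$. The polynomial
$$
r(\mu)=\frac{Z(x_0\mu)}{Z(x_0)}\Big(1-\frac{(\mu-1)^2}{(L+1)^2}\Big)
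$$
has degree $p+1\le d$ and is admissible for $M_L$.

To estimate its undershoot, let $x\in[-1,0]$ and $y=x(x+\alpha)/2$. We use (4) twice.

* If $|x|\le2\alpha$, then $-\alpha^2/8\le y\le1$, so $|x|Z(x)^T\le2\alpha e^{T\tau/2}$.
* If $|x|\ge2\alpha$, then $x^2/4\le y\le1$, so $|x|Z(x)^T\le|xZ(x)|\le2/p\le2\alpha$.

Consequently
$$
W\le\frac{2\alpha e^{T\tau/2}}{K_0}\le2^{T+1}\tau^2e^{T\tau/2}<e^{2T\tau}\le e^{2n}\le Q^{T(n-1)}\le W_n .
$$
Here we used $2^{T+1}\le e^{T\tau}$, $\tau^2\le e^{T\tau/4}$, $Q^T\ge e^{2\pi}$ and $n\ge4$. Lemma 3.1 completes the proof. ∎

### 4.4. Case $M=[-L,1)$

When no multiplier exceeds $1$, parity plays no role.

**Theorem 4.4.** *For every $T\ge3$,*
$$
\tfrac18N^2Q^{T(n-1)}\le L^-(T,N,n)\le64\,T\,3^TN^2Q^{Tn}.
$$

*Proof.* Let $p\ge N/2$ be the largest odd number not exceeding $N$, and put $r(\mu)=E_p\big(\frac{1-\mu}{L+1}\big)^2$. By (4), $0\le r\le1$ on $[-L,1]$, so $r$ is admissible. For $\mu<0$ we have $|P|\le|\mu|\,r\le(L+1)/p^2$. Lemmas 3.1 and 3.3 give $2L^-\ge L^-+1\ge p^2Q^{T(n-1)}$.

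Conversely, let a control serve $[-L,1)$. The maximum of $|r|$ on $[-L,1]$ is at least $1$. By Markov's inequality, $|r|\ge1-1/T$ on a subinterval of length $(L+1)/(2TN^2)$. This subinterval contains a point with $|\mu|\ge(L+1)/(4TN^2)$. Since $(1-1/T)^T\ge\frac14$, at that point $|P|\ge(L+1)/(16TN^2)$. But $|P|\le4\cdot3^TQ^{Tn}$ by Lemmas 3.1 and 3.3. ∎

### 4.5. A scheme for all periods

The preceding limits come from the position of the predictor in (1). Let us apply it to the delayed state instead:
$$
x_{k+1}=x_{k-T+1}+\varepsilon\big(f(x_k)-G(x_{k-T+1})\big), \tag{7}
$$
$$
G(y)=y+\frac1T\big(f^{(T)}(y)-y\big)+\big(f^{(2T)}(y)-2f^{(T)}(y)+y\big).
$$
This system is autonomous and preserves every $T$-cycle of $f$. With $G(y)=y$ it would be Morgül's scheme [9]. Small steps are used in a similar way in [14].

**Theorem 4.5.** *For all $T\ge1$ and $L>1$, the control (7) with $0<\varepsilon\le(L+2)^{-2}$ serves $M_L$.*

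*Proof.* We have $G'(\eta_k)=g(J_k)$, where $g(\mu)=1+\frac{\mu-1}T+(\mu-1)^2$. For real $\mu\ne1$,
$$
g(\mu)>|\mu|^{1/T}.
$$
For $\mu\ge0$ this follows from the concavity of $\mu^{1/T}$. For $\mu<0$ put $t=1+|\mu|$; then $g(\mu)\ge1-t+t^2\ge t>|\mu|^{1/T}$. Also $\varepsilon g\le1$ on $[-L,L]$.

Suppose that the linearization of (7) has a nonzero solution with $u_{k+T}=u_k/z$ and $0<|z|\le1$. Then
$$
D(J_{k+1})u_{k+1}=\varepsilon f'(\eta_k)u_k,\qquad D(\mu)=1-z\big(1-\varepsilon g(\mu)\big).
$$
At each multiplier, $|D(\mu)|\ge\varepsilon g(\mu)>0$. So the matrices $D(J_k)$ are invertible. The identity $J_{k+1}f'(\eta_k)=f'(\eta_k)J_k$ now gives
$$
u_{k+T}=\varepsilon^TJ_kD(J_k)^{-T}u_k .
$$
Hence $1/z=\varepsilon^T\mu/D(\mu)^T$ for some multiplier $\mu$. Then $|1/z|\le|\mu|/g(\mu)^T<1$, a contradiction. ∎

## 5. Examples

Let $T\ge3$ be odd and $L>2$. The polynomial $r=(T+1-\mu)/T$ is admissible for $M_L$, with undershoot less than $L^{T+1}$. Since $Q^T\ge e^{2\pi}$, some control (1) serves $M_L$ with
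$$
N=2,\qquad n=1+\Big\lceil\frac{(T+1)\log L}{2\pi}\Big\rceil . \tag{8}
$$

### 5.1. Logistic mapping

Let $f_h(x)=hx(1-x)$. We seek coefficients in (1), independent of $h\in(0,4]$, that make every $T$-cycle in $[0,1]$ with multiplier different from $1$ locally exponentially stable.

For odd $T\ge3$, formula (8) applies with $L=4^T$. For even $T\ge4$, whatever the number of delays, it is necessary that
$$
N-1\ge\sqrt{(2^T-1)/(2T)} . \tag{9}
$$

To prove (9), start at $h=4$. The point $\sin^2\frac\pi{2^T-1}$ has minimal period $T$ and multiplier $2^T$. As $h$ decreases, the implicit function theorem continues it as a simple root of $f_h^{(T)}(x)=x$ while the multiplier exceeds $1$. By local uniqueness, it cannot merge with $0$ or with another point of its orbit. So it remains on a $T$-cycle in $(0,1)$.

If the multiplier stayed bounded away from $1$, compactness would extend this branch to $h<1$, where no such cycle exists. Hence the multiplier takes every value in $(1,2^T]$.

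Since $T$ is even, (2) gives $P<1$ on this interval. Thus $|r|\le1$ on $[1,2^T]$ and $r'(1)\le-1/T$. Markov's inequality yields (9).

The examples in [6] use $T=101$. For this period, $N=2$ and $n=2274$ suffice for the whole family. For $T=100$, the same task requires $N>8\cdot10^{28}$.

### 5.2. Hénon mapping

Let $f$ be a planar map with $|\det f'|\le1$ and $\|f'\|\le\Lambda$ at its periodic points, where $\Lambda\ge2$. The Hénon mapping of [6, §5.8] is of this kind. If a cycle has a multiplier of modulus greater than $1$, then the other has modulus less than $1$, and both are real. So both lie in $M_L$ with $L=\Lambda^T$.

For odd $T\ge3$, formula (8) gives a single control (1), with $N=2$ and $n=O(T^2)$, that stabilizes all these $T$-cycles simultaneously. The control (7) does so for every $T$.

## 6. Conclusion

For the real sets $[-L,L]\setminus\{1\}$ we have determined the range of the combined scheme (1). The answer is exact for $T=1,2$, exact for even $T$ with unlimited memory, and otherwise sharp up to factors depending on $T$. For odd periods, two predictive terms and at most logarithmic memory suffice. For even periods, at least $\sqrt{(L-1)/(2T)}$ predictive terms are needed, regardless of memory. The scheme (7) avoids this obstruction.

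These results concern local stability only. Our controls may have $\gamma$ very close to $1$ or $\varepsilon$ very small, and we make no claim about their speed or their basins of attraction. By (5), a control (1) serving $M_L$ with $L>1$ must have a negative coefficient $\theta_j$, so it need not preserve an invariant convex set. Estimates of the basins, and the case of complex multipliers, are left for further study.
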